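# The Query Complexity of Evaluating Polarization in Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The polarization of the Friedkin–Johnsen model can be evaluated to relative error $\epsilon$ in time nearly linear in the number $m$ of edges. We determine how far this can be improved on connected unweighted simple graphs with $n$ nodes, accessed through arbitrarily ordered adjacency lists. For every fixed $\epsilon$, the number of queries that is necessary and sufficient is $\min\{\sqrt{mn},\,n^{5/4}\}$, up to polylogarithmic factors. For $m\le n^{3/2}$ and $\epsilon\le1$ we also determine the running time and its dependence on the error: it is $\min\{m,\sqrt{mn}/\epsilon\}$, up to such factors. For denser graphs, the $n^{5/4}$ upper bound counts queries only. The lower bound survives polynomially large errors: for fixed $\gamma>0$, no algorithm with $n\,\mathrm{polylog}\,n$ queries approximates polarization within a factor $n^{1/4-\gamma}$.

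## 1 Introduction

In the Friedkin–Johnsen (FJ) model [7], polarization is the sum of squared deviations of the equilibrium opinions from their mean [14]. Social influence can make it polynomially smaller than $n$, so an informative estimate must have small *relative* error. Xu, Bao and Zhang [21] obtained relative error $\epsilon$ for polarization and four related quantities in time $\tilde O(m)$, by writing them as squared $\ell_2$ norms and calling a Laplacian solver.

Their algorithm reads every edge. In an unweighted graph, $O(n\log n)$ sampled edges already give a spectral approximation of the underlying linear system, and hence a constant-factor estimate of the disagreement-controversy index. One might expect polarization to be equally cheap.

In this paper, we show that it is not, and we determine its cost on unweighted graphs given by arbitrarily ordered adjacency lists. We first construct networks that require $\tilde\Omega(\min\{m,\sqrt{mn}/\epsilon\})$ queries, for $m\le n^{3/2}$ and $\epsilon\le1$. We then give an algorithm whose running time matches this bound. Finally, we show that for fixed $\epsilon$ the query complexity stops growing at $m=n^{3/2}$, since $\tilde O(n^{5/4})$ queries suffice at every density.

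**Related work.** To our knowledge, the best previous worst-case bound for relative error was that of [21], up to the logarithmic factors saved by faster solvers. The sublinear-time algorithms of Neumann, Dong and Peng [15] and of Sun et al. [18] have additive error $\epsilon n$. Feng, Li and Peng [6] give tight bounds, in terms of the maximum weighted degree, for estimating one opinion to constant additive error.

Lee [12] samples edges according to degrees to obtain sparsifiers with additive error, building on [17]. His query lower bounds for such sparsifiers hide bits in degree-preserving pairs of edges, a device that we also use.

Our algorithms borrow several other ideas. Lemma 5.2 adapts the entropy argument for the localization of electrical flows [8], which sharpened [16]. Algorithm 1 is a form of recursive subsampling [2, 11] and precision sampling [1]. Section 6 uses Wilson's stacks of random instructions [20], soft thresholding [5], and stopping rules modeled on the divisible sandpile [13].

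## 2 Preliminary

### 2.1 Graph and Laplacian Matrix

Throughout, $G=(V,E)$ is a connected unweighted simple graph with $n$ nodes, $m$ edges and degrees $d_v$, and $n$ is sufficiently large. Let $\mathbf e_v$ be a standard basis vector, and put $b_e=\mathbf e_u-\mathbf e_v$ for an edge $e=\{u,v\}$. The Laplacian is $L=\sum_e b_eb_e^\top$. The matrix $M=I+L$ satisfies $I\preceq M\preceq(n+1)I$.

For $R\subseteq V$, let $\mathrm{vol}(R)=\sum_{v\in R}d_v$, and let $L_R$ be the Laplacian of the edges with *no* endpoint in $R$. We write $\|x\|_Q^2=x^\top Qx$, and $x_A$ for the restriction of $x$ to $A$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

### 2.2 Forest Matrix and Random Walks

The forest matrix $\mathbf\Omega=M^{-1}=(\omega_{uv})$ is symmetric, entrywise positive and doubly stochastic. Row $a$ of $M\mathbf\Omega=I$ gives the known bound (see [18])
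$$\omega_{av}\le 2/(1+d_a).\tag{1}$$

An *instruction* at node $a$ says "absorb" with probability $1/(1+d_a)$, and otherwise names a uniformly random neighbor. An *ordinary walk* follows independent instructions until it is absorbed. A *halting rule* $\alpha_v:V\to[0,1/2]$ additionally halts the walk from $v$, with probability $\alpha_v(c)$, whenever it arrives at $c$ along an edge.

Let $u_v(a)$ and $h_v(a)$ be the probabilities that this walk is absorbed and halted at $a$, respectively. It draws $(1+d_a)u_v(a)$ instructions at $a$ in expectation. Counting arrivals at each node gives
$$Mu_v=\mathbf e_v-h_v,\qquad 0\le h_v\le n\,u_v.\tag{2}$$
For an ordinary walk, $h_v=0$ and $u_v=\mathbf\Omega\mathbf e_v$. By (1), a walk returns to its current node with probability at most $1/2$.

### 2.3 Standard Tools

We use the following results.

* **Solver** [4]. If $Q$ is the identity plus a weighted Laplacian and has $m'$ nonzero entries, then a vector $x$ with $\|x-Q^{-1}b\|_Q\le\delta\|Q^{-1}b\|_Q$ can be found in expected time $\tilde O(m'\log(1/\delta))$.
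* **Matrix Bernstein** [19]. Let $Y_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_i\|\le\beta$ and $\|\sum\mathbb EY_i^2\|\le\beta$. Then $\Pr[\|\sum Y_i\|\ge1/4]\le2ne^{-1/(35\beta)}$.
* **Hoeffding** [10]. A sum of $k$ signs sampled without replacement deviates from its mean by at least $y$ with probability at most $2e^{-y^2/(2k)}$.
* **Dual Doob inequality** [3]. For nonnegative variables $\xi_i$, a filtration $(\mathcal F_i)$ and $q\ge1$, we have $\mathbb E(\sum\mathbb E[\xi_i\mid\mathcal F_i])^q\le q^q\,\mathbb E(\sum\xi_i)^q$.

"With high probability" (w.h.p.) means with probability at least $1-n^{-4}$. We analyze steps that succeed w.h.p. conditioned on their success. This changes the output distribution by $o(1)$ in total variation.

Suppose that a number $f$ has independent estimates with mean squared error at most $\sigma^2$. The median of $O(\log n)$ of them is within $2\sigma$ of $f$ w.h.p. Moving it toward zero by $2\sigma$, without passing zero, gives the *shrunken median* $\tilde f$, which satisfies
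$$|\tilde f|\le|f|,\qquad |f-\tilde f|\le\min\{|f|,4\sigma\}.\tag{3}$$

A vector estimate $f+\xi$ has *noise* $\sigma^2$ if $\mathbb E\xi\xi^\top\preceq\sigma^2I$. For two independent copies, Cauchy–Schwarz gives
$$\mathbb E\big|(f+\xi)^\top(f+\xi')-\|f\|^2\big|\le2\sigma\|f\|+\sigma(\mathbb E\|\xi\|^2)^{1/2}.\tag{4}$$

## 3 Friedkin–Johnsen Model and Its Polarization

The internal opinions form a vector $s\in[0,1]^n$, and the equilibrium opinions are $\mathbf\Omega s$. Put $\bar s=s-\frac{\mathbf 1^\top s}{n}\mathbf 1$. We write $z=\mathbf\Omega\bar s$ for the mean-centered equilibrium. The polarization is
$$P=\|z\|^2.$$

A *query* returns an opinion $s_v$, a degree $d_v$, or the $i$-th entry of the adjacency list of $v$. The lists are in arbitrary order, and no query tests whether two given nodes are adjacent.

**Definition 3.1.** For $\epsilon>0$, an algorithm *$\epsilon$-estimates* polarization if its output lies in $[P,(1+\epsilon)P]$ with probability at least $2/3$.

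For $\epsilon\le1$ it suffices to achieve error $\epsilon P/3$ and divide by $1-\epsilon/3$. Our algorithms first read all opinions and degrees, and return $0$ if $\bar s=0$.

## 4 Lower Bound for Polarization

Our networks contain many cliques, each attached to opinionated hubs. Most cliques receive exactly balanced influence, and a few are slightly unbalanced. An edge between a clique and a hub is hard to find from either end.

### 4.1 The Networks

Let $m\le n^{3/2}$ and $N=\lfloor m/(4n)\rfloor$. Let $d$ be the power of two in $(\sqrt n/4,\sqrt n/2]$, and let $r\le N$ be a power of two. Then $N<d$, and $r$ divides $d$. Given signs $\sigma_{ij}\in\{\pm1\}$ for $i\in[N]$ and $j\in[d]$, the graph consists of:

* hubs $(l,+)$ and $(l,-)$ for $l\in\mathbb Z_r$;
* for each row $i$, two cliques $\{(i,j,+)\}_{j\in[d]}$ and $\{(i,j,-)\}_{j\in[d]}$, where $(i,j,\pm)$ is also joined to the hub $(j\bmod r,\pm\sigma_{ij})$;
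* $n_0=n-2Nd-2r\ge n/2$ neutral nodes, each joined to all hubs.

The graph is connected and has $Nd(d+1)+2rn_0\le m$ edges. Its degrees do not depend on the signs. Clique nodes have degree $d$, and hubs have degree $\Delta=n_0+Nd/r\ge d^2$. Positive hubs have opinion $1$, negative hubs have opinion $0$, and all other nodes have opinion $1/2$.

Put
$$a=2\lceil\sqrt{d/\ln n}\,\rceil,\qquad \kappa=\frac{a^2(d+4)}{2(d+2)^2}=\Theta\Big(\frac1{\ln n}\Big),\qquad B_0=2r+\frac{2Nd}{(d+2)^2}\le4r.$$

**Lemma 4.1.** Suppose that $U$ rows of signs have sum $\pm a$ and the others have sum $0$. Then $4(1+\Delta)^2P$ lies within a factor $1\pm2/\sqrt r$ of $B_0+\kappa U$.

*Proof.* Let $\Sigma_i$ be the sum of row $i$. Define $z^0$ to be $\pm1$ on the hubs $(l,\pm)$, zero on neutral nodes, and
$$z^0(i,j,\pm)=\pm\frac{\sigma_{ij}+\Sigma_i/2}{d+2}.$$
Direct calculation gives $\|z^0\|^2=B_0+\kappa U$ and shows that $Mz^0$ vanishes outside the hubs. Thus $Mz^0=2(1+\Delta)\bar s-g$, where $g$ is supported on the hubs and equals, at each hub, the sum of $z^0$ over its clique neighbors. Each clique node meets one hub, so $\|g\|^2\le(Nd/r)\|z^0\|^2$.

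Put $y=\mathbf\Omega g=2(1+\Delta)z-z^0$. Exchanging $+$ and $-$ is a graph automorphism that negates $y$, so $y$ vanishes on the neutral nodes. Hence
$$n_0\|y_{\rm hubs}\|^2\le y^\top My=y^\top g\le\|y_{\rm hubs}\|\,\|g\|.$$
It follows that $\|y\|^2\le y^\top My\le\|g\|^2/n_0\le\|z^0\|^2/(4r)$, which proves the claim. ∎

### 4.2 What Queries Reveal

Under the distribution $\mathcal D_f$, each row independently has type 1 with probability $f$ and type 0 otherwise. A row of type 0 is uniform among sign vectors with sum $0$. A row of type 1 is uniform among those with sum $\pm a$. All adjacency lists are ordered independently and uniformly.

In the *row game*, a player sees the first $d/2$ signs of every row, and then adaptively opens at most $r$ rows completely.

**Lemma 4.2.** A player who does not know $f$ can simulate, up to total variation $o(1)$, any algorithm that makes $Q\le rd^2/800$ neighbor queries on $\mathcal D_f$.

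*Proof.* Represent each edge between a hub and a clique by its entry $(i,j)$. The contents of the lists then do not depend on the signs. The player draws a random order of every list, and answers the $k$-th distinct position queried in a list with the $k$-th item. This gives the correct distribution.

A sign is needed only when its entry is first returned, or *exposed*. The player assigns the $k$-th sign of row $i$ to the $k$-th exposed entry of that row. Rows are independent and exchangeable, so this also gives the correct distribution. A row is opened when more than $d/2$ of its entries are exposed.

Each row has $2d$ items in hub lists. The probability that at least $d/8$ of them lie in the first hundredth of their lists is at most
$$\binom{2d}{d/8}100^{-d/8}\le(16e/100)^{d/8}.$$
The same bound holds for its $2d$ items in clique lists. With probability $1-o(1)$, neither event occurs for any row.

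At most $100Q/\Delta\le r/8$ hubs are read beyond their first hundredth. Together they hold at most $d/8$ entries of any row. If the cliques of a row receive at most $d^2/800$ queries, then at most $d/8$ of their lists are read beyond the first hundredth. Such a row has at most $4\cdot d/8$ exposed entries. Therefore at most $800Q/d^2\le r$ rows are opened. ∎

**Lemma 4.3.** For $0<f_0<f_1\le1/2$, the player's views under $\mathcal D_{f_0}$ and $\mathcal D_{f_1}$ have total variation distance
$$O\big((f_1-f_0)\sqrt{N+r/f_1}\big)+o(1).$$

*Proof.* Let $S$ be the sum of the first half of a row. Condition each type on $|S|\le3\sqrt{d\ln n}$. By Hoeffding's inequality, this changes the views by $o(1)$.

Let $\mu_0,\mu_1$ be the laws of the first half under the two types. Before conditioning, a given first half has probability
$$\binom{d/2}{(d/2+\Sigma-S)/2}\Big/\binom d{(d+\Sigma)/2}$$
in a row with sum $\Sigma$. In the relevant range, consecutive binomial coefficients differ by a factor $1+O(\sqrt{\ln n/d})$. Changing $\Sigma$ from $0$ to $\pm a$ takes $O(\sqrt{d/\ln n})$ steps. So $\Lambda=\mu_1/\mu_0$ is bounded by an absolute constant.

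We bound Kullback–Leibler divergences by $\chi^2$ divergences. The first half of one row contributes at most
$$\sum_x\frac{(f_1-f_0)^2(\mu_1(x)-\mu_0(x))^2}{(1-f_1)\mu_0(x)}=O((f_1-f_0)^2).$$

Given its first half, a row has type 1 with probability $\pi_b=f_b\Lambda/(1-f_b+f_b\Lambda)$ under $\mathcal D_{f_b}$. Given also its type, the second half has the same law in both cases. Opening the row therefore contributes at most
$$\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le\frac{8\Lambda(f_1-f_0)^2}{f_1}.$$
The chain rule and Pinsker's inequality finish the proof. ∎

**Theorem 4.4.** There is a constant $c>0$ with the following property. Let $m\le n^{3/2}$ and $\max\{\epsilon,1/\epsilon\}\le c\sqrt{m/n}/\ln n$. Every algorithm that $\epsilon$-estimates polarization on graphs with $n$ nodes and at most $m$ edges makes
$$\Omega\Big(\frac{\sqrt{mn}}{\epsilon\ln n}\Big)$$
neighbor queries in the worst case, even if all degrees and opinions are given for free.

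*Proof.* Fix a small constant $\gamma$. Let $r$ be the largest power of two not exceeding $\gamma\kappa\sqrt N/\epsilon$, and put
$$f_0=r/(\kappa N),\qquad f_1=(1+12\epsilon)f_0,\qquad\bar\epsilon=\min\{\epsilon,1\}.$$
If $c$ is small enough in terms of $\gamma$, then $r\le N$, $f_1\le1/2$, and $r\bar\epsilon^2$ exceeds any prescribed constant.

Let $p=B_0+r\le5r$. Under the two distributions, $B_0+\kappa U$ has means $p$ and $p+12\epsilon r$, and variances at most $r$ and $(1+12\epsilon)r$. By Chebyshev's inequality, with probability $0.99$ it is at most $p+\bar\epsilon r$ in the first case and at least $p+11\epsilon r$ in the second.

Apply Lemma 4.1 with $2/\sqrt r\le\bar\epsilon/10$. In the first case, $4(1+\Delta)^2P\le p+2\bar\epsilon r$. In the second,
$$4(1+\Delta)^2P>p+9\epsilon r\ge(1+\epsilon)(p+2\bar\epsilon r).$$
An $\epsilon$-estimate thus identifies the distribution with probability at least $0.65$.

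On the other hand, $(f_1-f_0)^2(N+r/f_1)\le288\gamma^2$. For small $\gamma$, Lemmas 4.2 and 4.3 show that more than $rd^2/800$ queries are needed. This is the stated bound. ∎

Taking $m=\lfloor n^{3/2}\rfloor$ and $\epsilon=n^{1/4-\gamma}$, for fixed $0<\gamma\le1/4$, gives $\Omega(n^{1+\gamma}/\ln n)$ queries.

## 5 Fast Approximation Algorithm for Polarization

We first estimate $z$ from sampled edges. We then reduce the noise on a chosen set of nodes by reading a few adjacency lists completely. Finally, we recover $\|z\|^2$ from nested random sets.

### 5.1 Solving with Sampled Edges

**Lemma 5.1.** Given $R\subseteq V$ and $K\ge1000\ln n$, one can w.h.p. draw, in expected time $\tilde O(nK+\mathrm{vol}(R))$, a vector $X=z+\eta$ such that for all $t\in\mathbb R^n$,
$$\mathbb E(t^\top\eta)^2\le O(P/K)\,\|\mathbf\Omega t\|_{L_R}^2+n^{-6}P\|t\|^2.$$
The procedure also produces a matrix $M_0\succeq I$ with $\frac34M\preceq M_0\preceq\frac54M$.

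*Proof.* **Sampling.** Put
$$T=\sum_v\frac{\bar s_v^2}{1+d_v},\qquad q_v=\frac1{1+d_v}+\frac{n\bar s_v^2}{T(1+d_v)^2},\qquad q_{\{u,v\}}=q_u+q_v.$$
Then $\sum_vd_vq_v\le2n$. Since $G$ is simple, $|(1+d_v)z_v-\bar s_v|=|\sum_{u\sim v}z_u|\le\sqrt{d_vP}$. This gives $T\le4nP$, and then $z_v^2\le8Pq_v$. Together with (1), we obtain
$$(b_e^\top z)^2\le16Pq_e,\qquad\|b_e\|_{\mathbf\Omega}^2\le2q_e.\tag{5}$$

To form a *sample* of $M$, read all edges meeting $R$ and give them weight 1. Each $v\notin R$ inspects each position of its list independently with probability $\min\{1,Kq_v\}$. An edge $e$ of $L_R$ is found with a known probability $p_e$, and is then given weight $1/p_e$. The sample is $I$ plus the resulting Laplacian.

Its mean is $M$, its edge weights are independent, and either $p_e=1$ or $1/p_e\le2/(Kq_e)$. Matrix Bernstein with $\beta=4/K$, applied after conjugating by $M^{-1/2}$, shows that a sample $M_0$ has the stated property w.h.p. The matrix $B=I-M_0^{-1}M$ then has operator norm at most $1/3$ with respect to $\|\cdot\|_M$.

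**Iteration.** Using fresh samples $M_1,M_2,\dots$, set
$$x_0=0,\qquad x_i=x_{i-1}+M_0^{-1}(\bar s-M_ix_{i-1}).$$
The errors $\eta_i=x_i-z$ satisfy $\eta_i=B\eta_{i-1}+M_0^{-1}(M-M_i)x_{i-1}$. Put $y=\mathbf\Omega t$ and $f_l=B^lM_0^{-1}t=B^l(I-B)y$. Since $B^lM_0^{-1}$ is symmetric,
$$t^\top\eta_i=-t^\top B^iz+\sum_{l<i}f_l^\top(M-M_{i-l})x_{i-l-1}.$$
Given $M_0$, the summands are martingale differences.

We claim that $\mathbb E[(b_e^\top x_i)^2\mid M_0]\le\Gamma_iPq_e$ for every edge, where $\Gamma_i=64+8(n+1)4^{-i}$. If this holds before step $i$, then
$$\mathbb E[(t^\top\eta_i)^2\mid M_0]\le9^{-i}(n+1)P\|t\|_{\mathbf\Omega}^2+\frac{2P}K\sum_{l<i}\Gamma_{i-l-1}\|f_l\|_{L_R}^2.\tag{6}$$
We have $\|f_l\|_M\le\frac43 3^{-l}\|t\|_{\mathbf\Omega}$ and $\Gamma_{i-l-1}\le4^{l+1}\Gamma_i$. Taking $t=b_e$ and using (5) gives
$$\mathbb E[(b_e^\top x_i)^2\mid M_0]\le\big(32+4(n+1)9^{-i}+104\,\Gamma_i/K\big)Pq_e\le\Gamma_iPq_e.$$
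This proves the claim by induction.

**Final error.** Let $X=x_i$ for $i=\lceil5\log_2n\rceil$. The right side of (6) is at most
$$\frac{128P}K\sum_l\|f_l\|_{L_R}^2+O(n^{-9})P\|t\|^2.$$
Since $f_0=y-By$ and $\|f_l\|_M\le\frac43 3^{1-l}\|By\|_M$ for $l\ge1$, the sum is at most $2\|y\|_{L_R}^2+4\|By\|_M^2$. Moreover, $\|By\|_M\le\frac43\|(M_0-M)y\|_{\mathbf\Omega}$, and
$$\mathbb E\|(M_0-M)y\|_{\mathbf\Omega}^2=\sum_{e\text{ in }L_R}\Big(\frac1{p_e}-1\Big)\|b_e\|_{\mathbf\Omega}^2(b_e^\top y)^2\le\frac4K\|y\|_{L_R}^2.$$
Conditioning on the success of $M_0$ at most doubles this expectation. The stated inequality follows.

To apply $M_0^{-1}$ we use the solver. Each of the $O(\log n)$ iterations amplifies errors by $n^{O(1)}$, and $\|\bar s\|\le(n+1)\sqrt P$. So a suitable $\delta=n^{-O(\log n)}$ changes $X$ by at most $n^{-4}\sqrt P$, which the bound absorbs. ∎

### 5.2 Reducing the Noise on a Set

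The next lemma allows halting rules, which are needed in Section 6.

**Lemma 5.2.** Let $A\subseteq V$, and suppose that $\psi=\sum_{v\in A}u_v$ is at most $\tau$ outside $R$. Then for every $t\in\mathbb R^A$,
$$\Big\|\sum_{v\in A}t_vu_v\Big\|_{L_R}^2\le3\tau\ln n\,\|t\|^2.$$

*Proof.* By (2), $q=u_v+h_v$ is a probability vector with $q\le(n+1)u_v$, and $Lu_v=\mathbf e_v-q$. The logarithmic mean is at most the arithmetic mean, so
$$\sum_{\{a,c\}\in E}\frac{(u_v(a)-u_v(c))^2}{u_v(a)+u_v(c)}\le\frac12(\ln u_v)^\top Lu_v\le\frac12\sum_aq(a)\ln\frac{n+1}{q(a)}\le\frac32\ln n.$$
For an edge $\{a,c\}$ of $L_R$, Cauchy–Schwarz gives
$$\Big(\sum_vt_v(u_v(a)-u_v(c))\Big)^2\le(\psi(a)+\psi(c))\sum_vt_v^2\frac{(u_v(a)-u_v(c))^2}{u_v(a)+u_v(c)}.$$
Summing over these edges proves the lemma. ∎

Define $\mathrm{Probe}(A,\lambda)$ as follows. Run an independent $\mathrm{Poisson}(\lambda)$ number of walks from every $v\in A$. Put their absorption points into $R$, and apply Lemma 5.1. The set $R$ may also contain other nodes.

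**Lemma 5.3.** The error $\eta$ of $\mathrm{Probe}(A,\lambda)$ satisfies, for all $t\in\mathbb R^A$,
$$\mathbb E\Big(\sum_{v\in A}t_v(\eta_v-h_v^\top\eta)\Big)^2\le O\Big(\frac{\log^2n}{K\lambda}+n^{-5}\Big)P\|t\|^2.$$
The expected total length of the walks, plus the volume of their absorption points, is $O(\lambda\sum_{v\in A}\ell_v)$, where $\ell_v=\sum_a(1+d_a)u_v(a)$.

*Proof.* A node $a$ is missed with probability $e^{-\lambda\psi(a)}$. So Lemma 5.2 applies w.h.p. with $\tau=5\ln n/\lambda$. Use Lemma 5.1 with the test vector $\sum t_v(\mathbf e_v-h_v)$. Its squared norm is at most $4n\|t\|^2$, and $\mathbf\Omega$ maps it to $\sum t_vu_v$. The cost follows from the definition of $u_v$. ∎

### 5.3 Recovering the Norm

Algorithm 1 estimates the squared norm of a vector $\zeta$. A *level-$j$ estimate* on $A$ is an estimate of $\zeta_A$ with noise $\sigma_j^2=P_0/(k2^j)$. The algorithm need not know $P_0$.

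> **Algorithm 1:** $\mathrm{Halve}(k,J)$
>
> Set $A_0=V$. For $j=0,\dots,J-1$:
> 1. Take the coordinatewise median of $O(\log n)$ independent level-$j$ estimates on $A_j$. Let $S_j$ consist of the $\min\{k,|A_j|\}$ nodes with the largest absolute medians.
> 2. Take two further estimates $\hat\zeta,\hat\zeta'$, and set $Z_j=2^j\sum_{v\in S_j}\hat\zeta_v\hat\zeta'_v$.
> 3. Form $A_{j+1}$ by keeping each node of $A_j\setminus S_j$ independently with probability $1/2$.
>
> Return $Z=\sum_jZ_j$ and $A_J$.

**Lemma 5.4.** Suppose that $\zeta=w-y$ with $\|w\|^2\le P_0$. Then $\Pr[v\in A_j]\le2^{-j}$, and
$$\mathbb E\Big|Z+2^J\|\zeta_{A_J}\|^2-\|\zeta\|^2\Big|=O(J)\Big(\frac{P_0}{\sqrt k}+2^{J/2}\|y\|_4^2\Big).$$

*Proof.* The first claim follows from step 3. Put
$$F_j=P_0+2^j\|w_{A_j}\|^2+2^j\sqrt k\,\|y_{A_j}\|_4^2.$$
Then $\mathbb EF_j\le2P_0+\sqrt k\,2^{J/2}\|y\|_4^2$. Since $|S_j|\le k$, we have $2^j\|\zeta_{S_j}\|^2\le2F_j$. By (4), the conditional expectation of $|Z_j-2^j\|\zeta_{S_j}\|^2|$ is $O(F_j/\sqrt k)$.

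The remaining error telescopes into the terms
$$D_j=2^j\|\zeta_{A_j\setminus S_j}\|^2-2^{j+1}\|\zeta_{A_{j+1}}\|^2=\sum_{v\in A_j\setminus S_j}\pm2^j\zeta_v^2,$$
where the signs are independent and uniform. All medians are within $2\sigma_j$ of the truth. So every $v\in A_j\setminus S_j$ has $|\zeta_v|\le\tau_j:=\|\zeta_{S_j}\|/\sqrt k+4\sigma_j$, and $2^j\tau_j^2=O(F_j/k)$.

For such $v$ we have $\zeta_v^4\le4\tau_j^2w_v^2+16y_v^4$. The conditional variance of $D_j$ is therefore $O(F_j^2/k)$. Taking expectations and summing over $j$ completes the proof. ∎

**Theorem 5.5.** For $0<\epsilon\le1$, the polarization of a connected unweighted simple graph can be $\epsilon$-estimated in time $\tilde O(\min\{m,\sqrt{mn}/\epsilon\})$.

*Proof.* If $\epsilon<\sqrt{n/m}$, use the algorithm of [21]. Otherwise run Algorithm 1 with $\zeta=w=z$, $y=0$, $P_0=P$, and
$$J=\lceil\log_2(100n)\rceil,\qquad k=\lceil CJ^2/\epsilon^2\rceil,\qquad K=\sqrt{mk/n},$$
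for a large constant $C$. By Lemma 5.3 with ordinary walks, $\mathrm{Probe}(A_j,\lambda_j)$ gives level-$j$ estimates for some $\lambda_j=\Theta(k2^j\log^2n/K)$.

The set $A_J$ is empty with probability at least $0.99$. Lemma 5.4 and Markov's inequality then give $|Z-P|\le\epsilon P/3$ with probability at least $0.9$.

Double stochasticity gives $\sum_v\ell_v=n+2m$. Each of the $O(\log^2n)$ probes thus takes expected time $\tilde O(nK+mk/K)=\tilde O(\sqrt{mn}/\epsilon)$. Stopping at ten times the bound on the expected time leaves success probability at least $0.8$. ∎

## 6 Query-Optimal Algorithm for Dense Graphs

Ordinary walks are long in dense graphs. We halt them once their distribution has spread out, and estimate the contribution of the halted walks separately.

Fix $\epsilon\le1$. Assume for now that $\bar s$ has been rescaled so that $P\le1$; we aim for a small additive error. Let $K$ be the least power of two with $K^4\ge n\ln^{c_1}n$, for a large constant $c_1$, and put $k=\lceil K^4/n\rceil$. Our budget is $\tilde O(K^5)=\tilde O(n^{5/4})$ queries. The symbol $\lesssim$ hides a power of $\log n$ that does not depend on $c_1$.

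In every use of Lemma 5.1, we put all nodes of degree at most $K$ into $R$. By (1) and Lemma 5.2 with $A=\{a\}$, we have $\mathbb E\eta_a^2\lesssim1/(K\max\{K,d_a\})$.

Fix a vector $x$ of shrunken medians for $z$. Put $w=z-x$, and write $W=X-x=w+\eta$ for a fresh estimate of $w$. By (3) and Lemma 5.1,
$$\|x\|,\|w\|\le1,\qquad(1+d_a)w_a^2\lesssim K^{-1},\qquad\mathbb EW_a^2\lesssim K^{-2},\qquad\mathbb E\eta\eta^\top\preceq O(1/K)\,\mathbf\Omega.\tag{7}$$

### 6.1 Learning Where to Halt

A *table* stores a sequence of independent instructions at every node. A walk that needs its $i$-th instruction at a node takes the $i$-th one stored there. Walks that share a table are dependent, but each has the correct law. Since return probabilities are at most $1/2$, one table serves a walk from every node with $O(n\log n)$ expected queries.

Given halting rules, run one walk from every node on each of $K$ independent tables. Let $\hat h_v(c)$ be $\alpha_v(c)$ times the average number of arrivals at $c$ of the $K$ walks from $v$. Then $\mathbb E\hat h_v=h_v$. Call a node *light* if its degree is at most $2K^2$.

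**Lemma 6.1.** With $\tilde O(nK)$ expected queries one can find, w.h.p., rules $\alpha_v\le1/K$ and sets $T_v$ such that for every $v$:

1. $|T_v|\le K^2$, $\alpha_v=1/K$ outside $T_v$, and $\|h_v\|_\infty\lesssim K^{-2}$;
2. the walk from $v$ draws $O(K)$ instructions in expectation outside the light nodes of $T_v$, and $\ell_v=O(K^2)$.

*Proof.* A walk arrives at any given node $O(\log n)$ times, except with probability $n^{-10}$, and this count has a geometric tail. So for any rule with $\alpha_v\le1/K$, Chernoff's bound gives w.h.p.
$$|\hat h_v(c)-h_v(c)|\le h_v(c)/2+\theta\quad\text{for all }v,c,\qquad\text{where }\theta=CK^{-2}\ln^2n.\tag{8}$$

Start with $\alpha_v\equiv K^{-2}$ and $T_v=\emptyset$, so that $h_v\le K^{-2}$. Perform $\log_2K$ rounds with fresh tables. In each round, add to $T_v$ all $c$ with $\hat h_v(c)\ge4\theta$, and then double $\alpha_v$ outside $T_v$.

An added node has $h_v(c)\ge2\theta$. Each round thus adds at most $1/(2\theta)$ nodes, and $|T_v|\le K^2$. A node left outside $T_v$ has $h_v(c)\le10\theta$. Raising the rule can only reduce expected arrivals, so $h_v$ at most doubles outside $T_v$ and does not increase inside. Hence $h_v\le20\theta$ throughout.

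Under the final rule, the expected number of arrivals outside $T_v$ is at most $K$. An instruction at a node that is not light leads outside $T_v$ with probability at least $1/2$, so at most $2K$ such instructions are drawn in expectation. Finally, light nodes contribute at most $1+2K^2$ to $\ell_v$. ∎

Fix these rules. Let $H$ be the matrix with rows $h_v^\top$, and let $\mu=H^\top\mathbf 1$. By (2), $\mathbf\Omega h_v\le\mathbf\Omega\mathbf e_v$, so $\mathbf\Omega\mu\le\mathbf 1$. The nonnegative matrices $\mathbf\Omega\,\mathrm{diag}(\mu)$ and $H\mathbf\Omega H^\top$ therefore have row sums at most 1. Consequently,
$$\mathrm{diag}(\mu)\preceq M,\qquad H\mathbf\Omega H^\top\preceq I,\qquad\mathbb E(h_v^\top\eta)^2\lesssim K^{-3}.\tag{9}$$
The last bound uses (7) and $\|h_v\|^2\lesssim K^{-2}$.

**Lemma 6.2.** With $\tilde O(nK)$ expected queries one can find a vector $g$ such that, with probability at least $0.99$, the vector $y=Hw-g$ satisfies $\|y\|_4^4\lesssim K^{-3}$.

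*Proof.* Draw $M_0$ as in Lemma 5.1. For $\rho=1,2,4,\dots$, let $\Pi_\rho$ project onto its eigenspaces with eigenvalues in $[\rho,2\rho)$. Only $O(\log n)$ of these projections are nonzero.

Form the matrix $\hat H$ with rows $\hat h_v^\top$ from fresh tables. The sum of the halting probabilities met by one walk has an exponential tail, so $\|\hat h_v\|_1\lesssim1$ w.h.p. With (8), this gives $\|\hat h_v\|^2\lesssim K^{-2}$.

By (7), $\hat h_v^\top\Pi_\rho W$ estimates $\hat h_v^\top\Pi_\rho w$ with mean squared error $\lesssim1/(K^3\rho)$. Let $g^\rho$ be the vector of shrunken medians of these estimates, and let $g=\sum_\rho g^\rho$. Then
$$y=(H-\hat H)w+\sum_\rho(\hat H\Pi_\rho w-g^\rho).$$

For a fixed vector $f$, the number $\hat h_v^\top f$ is the average of $K$ independent copies of $\xi=\sum\alpha_v(c)f_c$, where the sum runs over the arrivals of one walk. The dual Doob inequality gives $\mathbb E|\xi|^q\le q^q\sum_ch_v(c)|f_c|^q$.

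Take $q=2$ and $f=\Pi_\rho w$. By (9),
$$\mathbb E\|\hat Hf\|^2\le4\sum_c\mu_cf_c^2\le4\|f\|_M^2=O(\rho).$$
So (3) yields $\mathbb E\|\hat Hf-g^\rho\|_4^4\lesssim\rho/(K^3\rho)=K^{-3}$.

Now take $q=4$ and $f=w$. Since (9) implies $\mu_c\le1+d_c$, (7) gives
$$\mathbb E\|(H-\hat H)w\|_4^4\le O(K^{-2})\sum_c\mu_cw_c^4\lesssim K^{-3}.$$
The triangle inequality and Markov's inequality finish the proof. ∎

### 6.2 Estimating the Parts

Fix such a $g$, and put $\zeta=w-y$. Then $\|y\|^2\le\sqrt n\,\|y\|_4^2\lesssim\sqrt K$, and
$$P=\|x\|^2+2x^\top w+\|\zeta\|^2-\|y\|^2+2w^\top y.\tag{10}$$

Call a number *accessible* if it can be estimated with expected absolute error $\lesssim k^{-1/2}+K^{-1/4}$ using $\tilde O(K^5)$ expected queries. The term $\|x\|^2$ is known, and $x^\top w$ is accessible through $x^\top W$.

Given $W$, the *value* of a walk is $W_c$ if it halts at $c$, and $0$ if it is absorbed. A walk from $v$ has mean value $h_v^\top W$. Averaged over $W$, the value has second moment $\lesssim K^{-2}$.

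**Lemma 6.3.** The number $\|\zeta\|^2$ is accessible.

*Proof.* Obtain $W$ from $\mathrm{Probe}(A,\lambda)$. For each $v\in A$, run a further $\mathrm{Poisson}(\lambda)$ number of independent walks, and set
$$\hat\zeta_v=W_v+g_v-\lambda^{-1}(\text{sum of their values}).$$
The error is $\eta_v-h_v^\top\eta$ plus a sampling error. Given $W$, the sampling errors are centered and independent, and their second moments are $\lesssim1/(K^2\lambda)$ on average over $W$. By Lemma 5.3, the noise is $\lesssim1/(K\lambda)+n^{-5}$.

Run Algorithm 1 with $P_0=1$, $J=\lceil\log_2(n/K)\rceil$ and suitable $\lambda_j=\tilde O(k2^j/K)$. Since $\ell_v=O(K^2)$, each estimate costs $\tilde O(nkK)=\tilde O(K^5)$ expected queries. The error in Lemma 5.4 is $\lesssim k^{-1/2}+\sqrt{n/K^4}\lesssim k^{-1/2}$.

It remains to estimate $2^J\|\zeta_{A_J}\|^2$, where $\mathbb E|A_J|\le K$. For every $v\in A_J$, read the lists of the light nodes of $T_v$, at a cost of at most $2K^4$. By Lemma 6.1, a walk from $v$ then needs $O(K)$ new queries in expectation, including the list of its absorption point.

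We can therefore afford $\lambda=K^3$, which gives noise $\lesssim K^{-4}$. By (4), $2^J$ times the inner product of two such estimates has expected error
$$\lesssim K^{-2}\sqrt{n/K}\,\|\zeta\|+nK^{-9/2}\lesssim K^{-1/4}.\qquad∎$$

**Lemma 6.4.** The number $\|y\|^2$ is accessible.

*Proof.* Take independent estimates $W,W'$. By (7) and (9), $HW-g$ estimates $y$ with noise $O(1/K)$ and total mean squared error $\lesssim n/K^3$. By (4), the product $(HW-g)^\top(HW'-g)$ is therefore accurate enough.

To estimate this product, sample $K^2$ independent uniform nodes. For each sampled $v$, let $Y_v$ be the average value of $K$ independent walks, minus $g_v$. Define $Y'_v$ in the same way from $W'$ and new walks. Output $n$ times the average of $Y_vY'_v$. The walks cost $O(K^5)$ expected queries.

Given $W,W'$, the output is unbiased for the product. Since $\mathbb EY_v^2\lesssim y_v^2+K^{-3}$, its expected conditional variance is
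$$\lesssim\frac n{K^2}\sum_v(y_v^2+K^{-3})^2\lesssim\frac n{K^5}+\frac{n^2}{K^8}\lesssim\frac1k.\qquad∎$$

**Lemma 6.5.** The number $w^\top y$ is accessible.

*Proof.* Assign every node $v$ independently to one of $kK$ fresh tables. Run one walk from $v$, using its table at light nodes and private instructions elsewhere. Halting coins are also private. By Lemma 6.1, this costs $\tilde O(nkK)$ expected queries.

Write the vector of values as $HW+\xi$. With an independent $W'=w+\eta'$, output $W'^\top(HW+\xi-g)$. Its error is
$$\eta'^\top y+w^\top H\eta+\eta'^\top H\eta+W'^\top\xi.$$
By (7) and (9), the first three terms have second moments $\lesssim K^{-1/2}$, $K^{-1}$ and $n/K^4$, respectively.

Let $C$ be the value that $\mathbb E\xi\xi^\top$ would have if all walks used the same table. For our random assignment,
$$\mathbb E\xi\xi^\top\preceq C/(kK)+\mathrm{diag}(C),\qquad C_{vv}\lesssim K^{-2}.$$
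Let $\beta_{vv'}$ be the probability that *independent* walks from $v$ and $v'$ draw instructions at a common light node. Two walks sharing a table can be coupled with independent walks until this happens. All entries of $\mathbb EWW^\top$ are $\lesssim K^{-2}$ in absolute value, so $|C_{vv'}|\lesssim K^{-2}\beta_{vv'}$ for $v\ne v'$.

We claim that $\sum_{v'}\beta_{vv'}=O(K^3)$. Let $\phi(a)$ be the probability that an ordinary walk from $a$ is absorbed in $T_v$, and let $\Phi=\{a:\phi(a)\ge1/K\}$. A walk from $v'$ hits $\Phi$ with probability at most $K\phi(v')$. Meetings in $\Phi$ therefore contribute at most $K|T_v|\le K^3$.

For any other node $a$, the probabilities of visiting $a$, summed over $v'$, total at most $1+d_a$. So the remaining meetings contribute at most $\sum(1+d_a)^2u_v(a)$, summed over light $a\notin\Phi$. Nodes outside $T_v$ contribute $O(K^3)$ to this sum, by Lemma 6.1. The strong Markov property at the first visit to $T_v\setminus\Phi$ gives $\sum_{a\in T_v\setminus\Phi}u_v(a)\le1/K$. Those nodes also contribute $O(K^3)$, and the claim follows.

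Bounding the norm by absolute row sums gives $\|C\|\lesssim K$. Hence
$$\mathbb E(W'^\top\xi)^2\lesssim\frac{\|C\|+\mathrm{tr}(C)/K}{kK}+\frac n{K^4}\lesssim\frac1k.\qquad∎$$

**Theorem 6.6.** For every fixed $\epsilon>0$, the polarization of a connected unweighted simple graph can be $\epsilon$-estimated with $\tilde O(n^{5/4})$ queries.

*Proof.* We may assume $\epsilon\le1$. Given a bound $\bar P\ge P$, divide $\bar s$ by $\sqrt{\bar P}$ and apply (10) and Lemmas 6.3–6.5. For large $c_1$, this estimates $P$ within $\epsilon\bar P/100$ with probability at least $0.9$. Stop each run at ten times the bound on its expected cost, and take the median of $O(\log n)$ runs.

Start with $\bar P=\|\bar s\|^2$, which lies in $[P,(n+1)^2P]$. Halve $\bar P$ whenever the estimate is below $\bar P/4$. This preserves $\bar P\ge P$ and ends after $O(\log n)$ rounds. At the end $P\ge0.24\bar P$, so the error is at most $\epsilon P/3$. ∎

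**Corollary 6.7.** Consider connected unweighted simple graphs with $n$ nodes and at most $m$ edges, where $m\ge n$, in the query model of Section 3.

1. For fixed $\epsilon>0$, the query complexity of $\epsilon$-estimating polarization is $\tilde\Theta(\min\{\sqrt{mn},n^{5/4}\})$.
2. For $m\le n^{3/2}$ and $0<\epsilon\le1$, both the query complexity and the time complexity are $\tilde\Theta(\min\{m,\sqrt{mn}/\epsilon\})$.

*Proof.* The upper bounds are Theorems 5.5 and 6.6. If $m\le n\ln^3n$, the lower bounds hold because distinguishing $s=0$ from an unknown $s=\mathbf e_v$ takes $\Omega(n)$ opinion queries. Otherwise apply Theorem 4.4 with $\min\{m,\lfloor n^{3/2}\rfloor\}$ edges. If $\epsilon$ is below the range of that theorem, use the smallest value in the range, which gives $\Omega(m/\ln^2n)$. ∎

## 7 Conclusion

On unweighted graphs given by arbitrarily ordered adjacency lists, the nearly linear cost of evaluating polarization to fixed relative error can be reduced to $\min\{\sqrt{mn},n^{5/4}\}$ queries and no further, up to polylogarithmic factors. Three questions remain open. We do not know whether $\tilde O(n^{5/4})$ *time* suffices when $m>n^{3/2}$, nor the optimal dependence on $\epsilon$ in that range. Our lower bound also does not cover sorted adjacency lists or adjacency tests for pairs of nodes, which may permit faster algorithms.
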